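# A Short Proof of a Restricted Isometry Property for Partially Structured Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—For an odd prime $m$, Kaplan, Pohl and Boche built an $m\times 2m$ matrix from the Fourier basis and the Legendre symbol. They showed that it has a restricted isometry property (RIP) at sparsity $m^{29/40+\kappa}$, $\kappa<0.002$, on signals with an unbalanced support. Their proof combines Karatsuba's character sum estimate with flat restricted orthogonality. We reprove the theorem, for their support parameters $\gamma_-=1/5$ and $\gamma_+=1/4$, without either tool and without its logarithmic factor. For $\kappa\ge-0.021$, which includes every value their argument reaches, the modulus of a Gauss sum and the Cauchy–Schwarz inequality suffice. The only other nonvacuous values, $-0.025<\kappa<-0.021$, follow from a fourth moment estimate. That estimate also gives the RIP constant $4m^{-\gamma_+/4}$ for all other admissible support parameters. All proofs are self-contained.

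**Index Terms**—deterministic compressive sampling, coherence, Gauss sums, structured sparsity

## I. INTRODUCTION

In *compressive sampling*, a sparse vector $\mathbf x\in\mathbb C^N$ is to be recovered from $m<N$ linear measurements $\Phi\mathbf x$. Many recovery guarantees require that $\Phi$ nearly preserve the length of sparse vectors [1]. We use this requirement relative to a class of signals.

**Definition 1:** A matrix $\Phi\in\mathbb C^{m\times N}$ has the *$\delta$-RIP on* $\Lambda\subset\mathbb C^N$ if

$$\big|\,\|\Phi\mathbf x\|_2^2-\|\mathbf x\|_2^2\,\big|\le\delta\,\|\mathbf x\|_2^2\qquad\text{for all }\mathbf x\in\Lambda. \tag{1}$$

When $\Lambda$ consists of all $s$-sparse vectors, the standard analysis of explicit matrices stops at $s\approx\sqrt m$. Bourgain et al. [2] were the first to pass this bottleneck, and Kümmerle and Mixon [3] recently reached $s=m^{2/3-o(1)}$.

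Kaplan, Pohl and Boche [4] considered a union of two orthonormal bases and signals that use few vectors from the first basis. On this class they obtained [4, Thm. 6]

$$s=m^{29/40+\kappa},\qquad \delta=300\,c_0\,m^{-0.002+\kappa}\log m\qquad(\kappa<0.002), \tag{2}$$

where $c_0$ is a constant. Their proof evaluates a quadratic Gauss sum and applies Karatsuba's estimate [5], which rests on Weil's bound. It then passes from flat to arbitrary coefficients by [6, Thm. 13] and enlarges the sparsity by a factor $m^\kappa$. The last step requires $\kappa\ge0$.

This paper shows that no cancellation between the entries of the Gram matrix is needed in that range. The two parts $A$ and $B$ of the support satisfy $|A||B|\le m^{0.977}$, so bounding each entry by its modulus already gives a better constant than (2). The resulting proof takes a few lines and covers all $\kappa\ge-0.021$. Since (2) is stated with no lower bound on $\kappa$, we also treat the remaining values, in Section V. Throughout, (2) refers to the parameters $\gamma_-=1/5$, $\gamma_+=1/4$ fixed in the proof in [4]. For other parameters we prove a bound whose exponent depends on $\gamma_+$.

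The tools are classical. The entrywise estimate is the one behind the uncertainty principles of Donoho and Stark [7] and of Elad and Bruckstein [8], and it appears for general unitary matrices in [9, Lemma 1.4]. In [4, Eq. (12)] it is used only for small subsets and flat coefficients. Our observation is that it applies to the whole support and to arbitrary coefficients. Section V uses the fourth moment case of the method of Davenport and Erdős [10] and Karatsuba [5], together with a weak form of Hasse's bound [11], which we prove by Stepanov's method [12].

## II. PRELIMINARIES

Throughout, $m$ is an odd prime and $\omega=\exp(2\pi i/m)$. Vectors in $\mathbb C^m$ are indexed by the field $\mathbb F_m$, and $\mathbf F=(m^{-1/2}\omega^{jl})_{j,l\in\mathbb F_m}$ is the unitary Fourier matrix.

*Legendre symbol and Gauss sum:* Let $\chi$ be the Legendre symbol modulo $m$, with $\chi(0)=0$. It is multiplicative, it sums to zero over $\mathbb F_m$, and $\chi(z)\equiv z^{(m-1)/2}\pmod m$ by Euler's criterion. Put $G=\sum_z\chi(z)\omega^z$. We recall the following standard fact with its proof.

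**Lemma 1:** *For all $d\in\mathbb F_m$ one has $\sum_z\chi(z)\omega^{dz}=\chi(d)\,G$. Moreover, $|G|=\sqrt m$.*

*Proof:* For $d=0$ both sides vanish, and for $d\neq0$ we substitute $z\mapsto z/d$. Parseval's identity then reads $(m-1)|G|^2=m(m-1)$. ∎

## III. THE SENSING MATRIX

Let $\phi(z)=\chi(z)$ for $z\ne0$ and $\phi(0)=-1$. The matrix of [4] is

$$\Phi=[\,\mathbf C\mid\mathbf F\,],\qquad \mathbf C=\operatorname{diag}(\phi)\,\mathbf F .$$

Write a signal as $\mathbf x=(\mathbf u,\mathbf v)$ with $\mathbf u,\mathbf v\in\mathbb C^m$, and set $A=\operatorname{supp}(\mathbf u)$ and $B=\operatorname{supp}(\mathbf v)$. Both $\mathbf C$ and $\mathbf F$ are unitary, so

$$\|\Phi\mathbf x\|_2^2-\|\mathbf x\|_2^2=2\operatorname{Re}(\mathbf u^*\mathbf U\mathbf v),\qquad\mathbf U=\mathbf C^*\mathbf F. \tag{3}$$

By Lemma 1, the entries of $\mathbf U$ satisfy

$$U_{a,b}=\frac1m\sum_z\phi(z)\,\omega^{(b-a)z}=\frac{G\,\chi(b-a)-1}{m},\qquad |U_{a,b}|\le\frac2{\sqrt m}. \tag{4}$$

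**Proposition 1:** *Every $\mathbf x\in\mathbb C^{2m}$ satisfies the inequality in (1) with $\delta=2\sqrt{|A||B|/m}$.*

*Proof:* By (3), (4) and the Cauchy–Schwarz inequality,

$$\big|\,\|\Phi\mathbf x\|_2^2-\|\mathbf x\|_2^2\,\big|\le\frac4{\sqrt m}\|\mathbf u\|_1\|\mathbf v\|_1\le4\sqrt{\frac{|A||B|}m}\,\|\mathbf u\|_2\|\mathbf v\|_2 .$$

Finally, $2\|\mathbf u\|_2\|\mathbf v\|_2\le\|\mathbf x\|_2^2$. ∎

## IV. THE RIP FOR STRUCTURED SPARSITY

Call $\gamma_-,\gamma_+$ *admissible* if $0<\gamma_-<\gamma_+\le1/4$. As in [4], let $\Lambda$ be the set of all $\mathbf x\in\mathbb C^{2m}$ with $|A|+|B|\le s$ and

$$m^{\gamma_-}<|A|<m^{1/2-\gamma_+},\qquad m^{1/2+\gamma_-}<|B|<m^{1/2+\gamma_+}. \tag{5}$$

**Theorem 2:** *Let $m$ be an odd prime, $\gamma_-=1/5$, $\gamma_+=1/4$, $\kappa<0.002$ and $s=m^{29/40+\kappa}$. Then $\Phi$ has the $\delta$-RIP on $\Lambda$ with*

$$\delta=4\,m^{-0.002+\kappa}.$$

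Since $4\le300\log m$, this contains (2) with $c_0=1$.

*Remark:* The proof in [4] works with sets of sizes $m^{9/40}$ and $m^{29/40}$ and then scales by $m^\kappa$. One may therefore also describe the signal class by $|A|\le m^{9/40+\kappa}$ and $|B|\le m^{29/40+\kappa}$, in place of (5). For that class, Proposition 1 alone gives $\delta=2m^{-0.025+\kappa}$ for every $\kappa$. The same holds with $A$ and $B$ exchanged.

*Proof (Theorem 2):* For $\mathbf x\in\Lambda$ we have $|A||B|\le m^{1/4}\,m^{29/40+\kappa}=m^{1-0.025+\kappa}$. Proposition 1 therefore gives the $\delta$-RIP with

$$\delta=2\,m^{-0.0125+\kappa/2}. \tag{6}$$

This is at most $2m^{-0.002+\kappa}$ whenever $\kappa\ge-0.021$, which proves the theorem for these $\kappa$.

If $\kappa\le-0.025$, then $s\le m^{0.7}$, and $\Lambda$ is empty because (5) requires $|B|>m^{0.7}$. If $-0.025<\kappa<-0.021$, then Proposition 2 below, with $\gamma=1/4$, gives $\delta=4m^{-1/16}\le4m^{-0.002+\kappa}$. ∎

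## V. THE REMAINING RANGE AND OTHER SUPPORT PARAMETERS

This section is needed for Theorem 2 only when $-0.025<\kappa<-0.021$. Here we do use the signs in (4), through the following weak form of Hasse's bound. We include a proof so that no estimate has to be quoted.

**Lemma 3:** *If $f\in\mathbb F_m[X]$ has degree four and a simple root $a\in\mathbb F_m$, then $\big|\sum_z\chi(f(z))\big|\le16\sqrt m$.*

*Proof:* The claim is trivial for $m\le256$. Let $m>256$ and $J=\lfloor\sqrt m/5\rfloor$, so that $J\ge3$, $J\ge0.15\sqrt m$ and $18J^2<m-4$. For $\varepsilon=\pm1$, let $N_\varepsilon$ be the number of $z$ with $\chi(f(z))=\varepsilon$. We construct a nonzero polynomial that vanishes to high order at these points.

*Construction.* Put $W(X,t)=f(X+tf(X))/f(X)$. By Taylor expansion, $W=1+\sum_{k\geq1}W_kt^k$, where $W_k\in\mathbb F_m[X]$ has degree at most $3k$ and $W_k=0$ for $k>4$. Let $\sigma=1+\sum_{k\ge1}\sigma_kt^k$ be its formal square root. The recursion $2\sigma_k=W_k-\sum_{0<i<k}\sigma_i\sigma_{k-i}$ shows that $\sigma_k$ is also a polynomial of degree at most $3k$.

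Choose $Q=\sum_{j=0}^Jq_j(X)t^j\ne0$ such that the coefficients of $t^{J+1},\dots,t^{2J}$ in $Q\sigma$ vanish. These are $J$ homogeneous linear equations in $J+1$ unknowns, with coefficients of degree at most $6J$. Cramer's rule, applied to a maximal nonsingular submatrix, gives a nonzero polynomial solution with $\deg q_j\le6J^2$. Let $P$ consist of the terms of $Q\sigma$ up to $t^J$. Then

$$P\equiv Q\sigma\pmod{t^{2J+1}},\qquad\deg_XP\le9J^2. \tag{7}$$

Now set $\tau=(X^m-X)/f$ and $g=f^{(m-1)/2}$. Then $W(X,\tau)=f(X^m)/f(X)=g^2$. Define

$$R_\varepsilon=f^J\big(P(X,\tau)-\varepsilon\,g\,Q(X,\tau)\big).$$

This is a polynomial in $X$ of degree at most $mJ+2m+9J^2$.

*Nonvanishing.* We have $R_1R_{-1}=f^{2J}H(X,\tau)$, where $H=P^2-WQ^2$. As a polynomial in $t$ over $\mathbb F_m(X)$, $W$ has the simple root $(a-X)/f$. Hence $WQ^2$ is not a square, and $H\ne0$. The coefficients $H_j(X)$ of $H$ have degree at most $18J^2$, while the rational function $\tau$ has degree $m-4>18J^2$ (numerator degree minus denominator degree). So the nonzero terms $H_j\tau^j$ have distinct degrees and cannot cancel. Thus $R_1$ and $R_{-1}$ are nonzero.

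*Counting zeros.* Let $\chi(f(z))=\varepsilon$. Then $\tau$ vanishes at $z$, so we may substitute $t=\tau$ in (7) and work with power series in $X-z$. The series $\sigma(X,\tau)$ and $\varepsilon g$ both square to $g^2$. Both have constant term $1$, the second by Euler's criterion, so they are equal. By (7), $R_\varepsilon$ vanishes at $z$ to order greater than $2J$. Comparing with its degree gives $2N_\varepsilon\le m+2m/J+9J$. Since $N_1+N_{-1}\ge m-4$,

$$|N_1-N_{-1}|\le\frac{2m}J+9J+4\le16\sqrt m .\qquad∎$$

**Proposition 2:** *Let $0<\gamma\le1/4$. Every $\mathbf x\in\mathbb C^{2m}$ with $|A|\le m^{1/2-\gamma}$ and $|B|\le m^{1/2+\gamma}$ satisfies the inequality in (1) with $\delta=4m^{-\gamma/4}$.*

*Proof:* By (3) and homogeneity, it suffices to show $|\mathbf u^*\mathbf U\mathbf v|\le4m^{-\gamma/4}$ for unit vectors $\mathbf u$ and $\mathbf v$. Put $h(b)=\sum_a\overline{\mathbf u(a)}\,\chi(b-a)$. Expanding the fourth power gives

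$$\|h\|_4^4\le\sum_{a_1,\dots,a_4\in A}\ \prod_{i=1}^4|\mathbf u(a_i)|\ \Big|\sum_{b\in\mathbb F_m}\chi\Big(\prod_{i=1}^4(b-a_i)\Big)\Big| .$$

The quadruples that split into two pairs of equal entries contribute at most $3m\|\mathbf u\|_2^4=3m$. In every other quadruple some entry occurs exactly once, so Lemma 3 applies. Since $\|\mathbf u\|_1^4\le|A|^2$, we obtain

$$\|h\|_4^4\le3m+16\sqrt m\,|A|^2 .$$

By (4) and Hölder's inequality,

$$
\begin{aligned}
|\mathbf u^*\mathbf U\mathbf v|&\le\frac{|B|^{1/4}\|h\|_4}{\sqrt m}+\frac{\sqrt{|A||B|}}m\\
&\le\big(3m^{\gamma-1/2}+16m^{-\gamma}\big)^{1/4}+m^{-1/2}.
\end{aligned}
$$

As $\gamma\le1/4$, the last expression is at most $(19^{1/4}+1)\,m^{-\gamma/4}\le4m^{-\gamma/4}$. ∎

In particular, for all admissible $\gamma_\pm$ and every $s$, the matrix $\Phi$ has the $4m^{-\gamma_+/4}$-RIP on $\Lambda$. The saving $\gamma_+/4$ exceeds the saving $0.05\gamma_-^2$ in the form of Karatsuba's estimate quoted in [4, Thm. 2]. The number $0.002$ in (2) is the value of the latter at $\gamma_-=1/5$.

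## VI. CONCLUSION & OUTLOOK

For $\kappa\ge-0.021$, Theorem 2 depends only on the size of the entries of $\mathbf U$. The same proof works for any two orthonormal bases whose mutual inner products have modulus at most $2/\sqrt m$, including $[\,\mathbf I\mid\mathbf F\,]$. Cancellation in the Legendre symbol is used only in Section V.

For other admissible $\gamma_\pm$, Proposition 2 yields the particular exponent in (2) whenever $\kappa\ge0.002-\gamma_+/4$. We do not prove that exponent for all admissible $\gamma_\pm$ and all $\kappa$, and neither does [4]. Such a statement would have a strong consequence for Paley graphs, through the link between RIP and cliques used in [6], [13].

To see this, let $m\equiv1\pmod4$ be large. Take $\gamma_-=\eta$, $\gamma_+=2\eta$ and $\kappa=-0.225+2\eta$ for a small $\eta>0$. A Paley clique $K$ of size $k\le m^{1/3}$ can be enlarged to sets $A$ and $B$ allowed by (5) and by $s$. By continuity, (1) then holds for $\mathbf u=\mathbf 1_K$ and $\mathbf v=e^{i\vartheta}\mathbf 1_K$ with any phase $\vartheta$. Now (3) and (4) give $\delta\ge(k-1)/\sqrt m-k/m$. Hence (2) would bound the clique number by $O(m^{0.273+2\eta}\log m)$. The best bound known to us is Cochrane's recent $O(m^{2/5})$ [14].
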